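# Random Time-Varying Combiners for the Hybrid MIMO Architecture: Competing with Adaptive Narrowband Receivers Using One Extra RF Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid multiple-input-multiple-output (MIMO) receiver sees each channel snapshot through fewer radio frequency (RF) chains than antennas. It can steer these chains using channel statistics and past observations, or it can redraw them at random. We compare the two strategies with no model for the structure or dynamics of the channel. The noise is white and Gaussian, and the loss is the time-averaged logarithmic error above the noise floor. In narrowband systems, isotropic random combiners with $M+1$ chains attain the loss of any adaptive $M$-chain receiver, up to multiplicative and additive constants that depend only on the numbers of antennas and chains. This holds for every channel distribution with finite power, offline or causally, and has a counterpart for every bounded deterministic channel sequence. The extra chain is necessary, and the analogous statement for mean squared error is false. We extend the result to phase-only combiners, with $\max\{M,4\}+1$ chains, and to $K$ subcarriers sharing one combiner, with $M\lceil\log_2K\rceil+M+2$ chains. The results are information-theoretic, and the decoders are not claimed to be efficient.

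## I. Introduction

Large antenna arrays supply the gain needed by millimeter wave and massive MIMO links, but an RF chain behind every antenna is expensive. The hybrid architecture places an analog combiner between the array and a few chains [1]. Everything the base station learns about the channel, including its spatial covariance, must pass through this combiner.

One way to operate the combiner is to adapt it to what is already known, as in closed-loop beam training [2]. Park and Heath [3] instead redraw it at random at every snapshot. They ask whether a changing sensing matrix helps when the channel also changes, and how the channel can then be recovered. They also suggest that time variation lessens the need for careful combiner design. Their analysis treats noiseless support recovery by greedy algorithms, for fixed on-grid paths with independent gains, as the number of snapshots grows. It does not compare random combiners with the best receiver that could be designed.

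Existing theory makes such comparisons in restricted settings. Sensing matrices that vary across samples are analyzed in [4], [5] for signals with a common sparse support. The limits of adaptive sensing in [6] also concern sparse signals. Measurement thresholds are known for independent sources [7] and for $\psi^*$-mixing sources under regularity conditions [8], [9]. Those results use dense matrices that mix a whole time block, which an analog combiner cannot do. In geometric measure theory, generic projections preserve dimension [10], and they are almost surely injective once their rank exceeds the dimension of the measure [11]. These statements are static and noiseless.

The closest result is due to Jalal, Karmalkar, Dimakis, and Price [12]. For any bounded prior on a single vector, they show that Gaussian measurements with posterior sampling compete with any fixed measurement matrix. Their criterion is recovery with high probability, and the number of measurements is multiplied by the logarithm of the signal-to-noise ratio (SNR).

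In this paper, we show that for the averaged logarithmic error the price is one additional measurement per snapshot, at every SNR. The channel may have arbitrary dependence across antennas and time. The competitor may know its distribution and adapt every beam. If the competitor is causal, so is the decoder for the random combiners. For bounded channels, a single decoder competes with any prescribed countable family of adaptive receivers on every individual sequence.

We then show that neither the extra chain nor the logarithmic criterion can be dropped. We extend the comparison to phase-only combiners and to wideband systems, where a shared combiner leads to a problem of Kakeya type. Finally, for stationary Gaussian channels and offline decoding, we identify the threshold on the number of chains as the average rank of the Doppler spectrum. A fixed combiner needs the peak rank.

Notation is as follows. Logarithms are natural, $A^*$ is the conjugate transpose, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. Entropy is $\mathbb H$ and mutual information is $I(\cdot\,;\cdot)$. We write $x_{<t}=(x_1,\dots,x_{t-1})$ and define $x_{\le t}$, $x_{>t}$, and $x_{\ne t}$ similarly.

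## II. System Model and Preliminaries

### A. System model

A base station has $N$ antennas. The channel over $T$ snapshots is $h=(h_1,\dots,h_T)$ with $h_t\in\mathbb C^N$. Its distribution is arbitrary, subject to $\mathbb E\|h_t\|^2<\infty$. Noise enters at the antennas, so after baseband whitening a combiner may be assumed to have orthonormal rows.

An **adaptive receiver** with $M$ chains observes

$$u_t=V_th_t+\sigma_0z_t,\qquad V_tV_t^*=I_M,\quad z_t\sim\mathcal{CN}(0,I_M).$$

It may also be told a discrete variable $J$ that depends arbitrarily on $h$. The combiner $V_t$ is any function of $(J,u_{<t})$. The estimate $\tilde h_t$ is any function of $(J,u)$, and the receiver is *causal* if $\tilde h_t$ uses only $(J,u_{\le t})$. Randomized receivers are covered by conditioning on their random seed.

The **random receiver** with $m\le N$ chains observes $Y_t=(W_t,y_t)$, where

$$y_t=W_th_t+\sigma n_t,\qquad n_t\sim\mathcal{CN}(0,I_m),$$

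and $W_t$ is uniform among $m\times N$ matrices with orthonormal rows. All $W_t,n_t,z_t$ are mutually independent and independent of $(h,J)$. Such a $W_t$ is obtained by whitening a Gaussian analog matrix, which can be built with two phase shifters per connection [13]. Section V-A treats one phase shifter per connection.

The loss of an estimate $\hat h$ is

$$\ell(\hat h)=\frac1T\sum_{t=1}^T\mathbb E\,d(h_t-\hat h_t),\qquad d(\Delta)=\log\Big(1+\frac{\|\Delta\|^2}{N\sigma^2}\Big).\tag{1}$$

The floor $N\sigma^2$ is the least squares error of a fully digital receiver. A receiver *tracks at the noise floor* if its loss is bounded independently of $\sigma$ and $T$.

We allow two noise levels so that array gain can be accounted for separately. Put

$$G=\max\{1,\;N\sigma^2/(M\sigma_0^2)\}.$$

Thus $G=N/M$ at equal noise levels, and $G=1$ when the random receiver has $N/M$ times the SNR.

### B. Preliminaries: posterior sampling

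As in [12], we decode by sampling from the posterior distribution.

**Algorithm 1.**

- *Offline version:* draw $\hat h$ from the conditional distribution of $h$ given $Y$.
- *Causal version:* for each $t$, draw $\hat h_t$ from the conditional distribution of $h_t$ given $Y_{\le t}$.

Each draw uses fresh randomness, and neither version uses $J$.

Besides the chain rule and data processing, we use one standard fact. If $A$ and $Z$ are conditionally independent given $(X,S)$, then

$$I(X;Z\mid A,S)\le I(X;Z\mid S).\tag{2}$$

## III. Comparing Receivers: Two Key Inequalities

The first inequality says that $m$ random chains carry, beyond the information in a posterior sample, about $m$ units of information per unit of that sample's loss. The second says that $M$ adaptive chains can add only about $M$ such units. When $m>M$, these force the loss to be small unless the adaptive receiver also misses much of the channel.

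### A. Information beyond a posterior sample

**Lemma 1.** *Let $Y$ have conditional density $p(y|x)$ given $X$, with $I(X;Y)<\infty$. Let $X'$ be a posterior sample, and let $B(x,x')=\int\sqrt{p(y|x)p(y|x')}\,dy$. Then*

$$I(X;Y)\ge I(X;X')-\mathbb E\log B(X,X').$$

*Proof.* Let $g=p(y|x)/p(y)$ and $g'=p(y|x')/p(y)$. The triple $(X,X',Y)$ has density $gg'$ with respect to $P_X\times P_X\times P_Y$. Hence $(X,X')$ has density $v=\int gg'\,dP_Y$, while $B=\int\sqrt{gg'}\,dP_Y$. Integrating over $Y$ first gives

$$\mathbb E\frac{v}{B\sqrt{gg'}}\le\iint v\,dP_X\,dP_X=1.$$

Apply Jensen's inequality, using $\mathbb E\log v=I(X;X')$ and $\mathbb E\log g=\mathbb E\log g'=I(X;Y)$. ∎

The sum of a mutual information and a Bhattacharyya distance is familiar from expurgated error exponents [14].

For the random receiver, $B$ is a product over snapshots. The factor for a difference $\Delta\in\mathbb C^N$ is $B(\Delta)=\mathbb E\exp(-\|W\Delta\|^2/4\sigma^2)$. Write $\|W\Delta\|^2=\beta\|\Delta\|^2$. If $\xi$ is an independent $\mathrm{Gamma}(N,1)$ variable, then $\beta\xi$ is $\mathrm{Gamma}(m,1)$. Jensen's inequality gives

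$$\mathbb Ee^{-\lambda\beta}\le\mathbb Ee^{-\lambda\beta\xi/N}=(1+\lambda/N)^{-m}.$$

Therefore

$$-\log B(\Delta)\ge m\log\Big(1+\frac{\|\Delta\|^2}{4N\sigma^2}\Big)\ge m\,d(\Delta)-m\log4.\tag{3}$$

### B. Information added to an existing estimate

**Lemma 2.** *Let side information $S$ determine an $r\times N$ matrix $V$ and an estimate of $h_t$ with error $\Delta$. Let $u=Vh_t+\tau z$, where $z\sim\mathcal{CN}(0,I_r)$ is independent of $(h,S)$. Suppose that, for some $\gamma\ge1$,*

$$\mathbb E\big[\|V\Delta\|^2\mid\Delta\big]\le\gamma r\tau^2\|\Delta\|^2/(N\sigma^2).$$

*Then, for $0<\eta\le1$,*

$$I(h;u\mid S)\le(r+\eta)\,\mathbb E\,d(\Delta)+r\log(2\gamma)+\log(r/\eta).$$

*Proof.* Given $S$, observing $u$ is equivalent to observing $x=V\Delta+\tau z$. Every probability density $q$ satisfies

$$I(h;u\mid S)\le-\mathbb E\log q(x)-r\log(\pi e\tau^2).\tag{4}$$

Take $b=\gamma r\tau^2$ and

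$$q(x)=\frac{\Gamma(r+\eta)}{\Gamma(\eta)(\pi b)^r}\,(1+\|x\|^2/b)^{-r-\eta}.$$

Conditional Jensen gives $\mathbb E\log(1+\|x\|^2/b)\le\mathbb E\,d(\Delta)+\log2$. Also,

$$\Gamma(r+\eta)/\Gamma(\eta)\ge\eta\,(r-1)!\ge(e\eta/r)(r/e)^r.$$

Substitute both bounds into (4) and use $\eta\log2\le1$. ∎

For the adaptive receiver the lemma applies with $\gamma=G$. For the random receiver it applies with $\gamma=1$ whenever $W_t$ is independent of $\Delta$, since then $\mathbb E[\|W_t\Delta\|^2\mid\Delta]=m\|\Delta\|^2/N$.

## IV. Theoretical Analysis

We first compare receivers that have the same number of chains.

**Theorem 1.** *Let $m=M$, let $J$ be constant, and put $\Lambda=\log\big(1+2\,\mathbb E\|h\|^2/(TN\sigma^2)\big)$. For every channel distribution with finite power and every adaptive receiver,*

$$\frac{I(h;u)-I(h;Y)}{T}\le M\log(8G)+\log\big(eM(1+\Lambda)\big).$$

*Proof.* Let $\hat h$ be the offline posterior sample. By the chain rule and Lemma 2,

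$$I(h;u)\le I(h;\hat h)+T\big[(M+\eta)\ell(\hat h)+M\log(2G)+\log(M/\eta)\big].$$

By Lemma 1 and (3), $I(h;\hat h)\le I(h;Y)-TM(\ell(\hat h)-\log4)$. A posterior sample has twice the minimum mean squared error, so Jensen's inequality gives $\ell(\hat h)\le\Lambda$. Combine these bounds with $\eta=1/(1+\Lambda)$. ∎

At equal noise levels, design and feedback therefore gain at most $M\log(N/M)+O(M+\log\log\mathrm{SNR})$ per snapshot at high SNR. The first term is attained. If the snapshots are independent and Gaussian with variance $p$ on each of $M$ known orthogonal directions, matched beams obtain $M\log(1+p/\sigma^2)$. By concavity, random beams obtain at most $M\log(1+Mp/(N\sigma^2))$.

Collecting nearly the same amount of information does not ensure recovery of the channel. One more chain does, and this is the main result.

**Theorem 2.** *Let $m=M+k\le N$ with $k\ge1$. For every channel distribution with finite power, every $T$, and every adaptive $M$-chain receiver, the offline version of Algorithm 1 satisfies*

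$$(2k-1)\,\ell(\hat h)\le(2m+1)\,\ell(\tilde h)+2M\log G+9m+\frac{2\,\mathbb H(J)}{T}.\tag{5}$$

*If the adaptive receiver is causal, the causal version satisfies the same bound.*

*Proof.* See Appendix A. ∎

Take $J$ constant and $\sigma_0=\sigma$. Then (5) says that **if any adaptive receiver with $M$ chains tracks at the noise floor, so does the random receiver with $M+1$ chains.**

For $k=1$ the constants grow with $M$. They become absolute with more chains and compensated array gain: for $m=2M\le N$ and $G=1$,

$$\ell(\hat h)\le5\,\ell(\tilde h)+18.$$

Algorithm 1 uses the channel distribution. The next theorem removes that requirement. For a deterministic sequence $h$, let $\ell_h$ be the loss (1), averaged only over noise and receiver randomness.

**Theorem 3.** *Fix $T$, the noise levels, $m=M+k\le N$ with $k\ge1$, and $P<\infty$. Let $\mathcal A_1,\mathcal A_2,\dots$ be adaptive $M$-chain receivers without side information. Give them weights $\pi_j>0$ with $\sum_j\pi_j\le1$. There is one randomized decoder $\mathcal D$ for the random receiver such that*

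$$(2k-1)\,\ell_h(\mathcal D)\le(2m+1)\,\ell_h(\mathcal A_j)+2M\log G+9m+\frac2T\log\frac1{\pi_j}$$

*for every $j$ and every sequence with $\max_t\|h_t\|^2\le P$. If all $\mathcal A_j$ are causal, $\mathcal D$ can be chosen causal.*

*Proof.* See Appendix B. ∎

For example, the family may contain all receivers described by finite programs in a prefix-free language. The last term is then proportional to the program length divided by $T$. The proof establishes the existence of $\mathcal D$ and does not construct it.

The theorem also gives a covariance estimate. Let $R=\frac1T\sum_th_th_t^*$, and define $\hat R$ likewise from the outputs of $\mathcal D$, which satisfy $\|\hat h_t\|^2\le P$. Suppose $s=P/(N\sigma^2)>1$. Distinguishing whether $\|\Delta_t\|^2\le N\sigma^2\sqrt s$, where $\Delta_t=h_t-\hat h_t$, gives

$$\|\Delta_t\|\le\sqrt P\,\big(s^{-1/4}+4d(\Delta_t)/\log s\big).$$

Since $\|\hat R-R\|_*\le\frac{2\sqrt P}T\sum_t\|\Delta_t\|$, we obtain

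$$\mathbb E\|\hat R-R\|_*\le P\Big(2s^{-1/4}+\frac{8\,\ell_h(\mathcal D)}{\log s}\Big).$$

Tracking at the noise floor thus recovers, as the SNR grows, the sample covariance that a fully digital receiver would obtain from the same snapshots.

Two features of these theorems cannot be improved.

**Proposition 1.** *Let $\sigma_0=\sigma\to0$ with $N$ fixed.*

*(a) For every $M<N$ there is a bounded channel distribution for which a fixed $M$-chain receiver has loss $O(1)$, while every decoder for the random $M$-chain receiver has loss $\Omega(\log(1/\sigma))$.*

*(b) For every $m<N$ there are channel distributions and horizons $T$, depending on $\sigma$, with the following property. A causal one-chain receiver has time-averaged mean squared error $O(\sigma^2)$, while every decoder for the random $m$-chain receiver has $\Omega(\sigma^{2-1/N}/\log(1/\sigma))$.*

*Proof.* See Appendix C. ∎

## V. Extension to Other Scenarios

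In this section $\sigma_0=\sigma$. We say that *the comparison holds with constant $C$* if Theorem 2 holds with (5) replaced by

$$\ell(\hat h)\le C\big(1+\ell(\tilde h)+\mathbb H(J)/T\big),\tag{6}$$

and Theorem 3 holds in the same form with $\log(1/\pi_j)$ in place of $\mathbb H(J)$. Both the offline and the causal statements are included.

### A. Extension to phase-only combiners

In [3], the analog matrix has independent entries uniform on the unit circle. These rows are less regular than isotropic rows. On a vector with two nonzero entries of equal size, a row gives an output smaller than $\varepsilon$ with probability of order $\varepsilon$ instead of $\varepsilon^2$. Hence (3) fails. Such error vectors are cheap to describe, however, and this restores the result.

**Proposition 2.** *Let $y_t=W_t(h_t+\sigma n_t)$, where $n_t\sim\mathcal{CN}(0,I_N)$ and $W_t$ has independent uniform phases. If $m=\max\{M,4\}+1\le N$, the comparison holds with a constant depending only on $N$. The decoder adds noise to make the output noise white before sampling.*

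*Proof.* See Appendix D. ∎

### B. Extension to wideband systems

With $K$ subcarriers, a snapshot is a matrix $H_t\in\mathbb C^{N\times K}$. The receivers observe $U_t=V_tH_t+\sigma Z_t$ and $W_tH_t+\sigma N_t$, with standard complex Gaussian noise matrices. The loss uses $d(\Delta)=\log(1+\|\Delta\|^2/(NK\sigma^2))$.

The narrowband proof does not carry over. The adaptive receiver now obtains $MK$ numbers per snapshot, but for an error matrix of rank one the coefficient in (3) is still $m$. That argument would require more than $MK$ chains. A logarithmic dependence on $K$ suffices.

**Theorem 4.** *Let the random receiver use isotropic combiners shared by all $K$ subcarriers, with*

$$m=M\lceil\log_2K\rceil+M+2\le N.$$

*Then the comparison holds with a constant depending only on $N$ and $K$.*

*Proof.* See Appendix E. ∎

We do not claim that the logarithmic factor is necessary. The question is of Kakeya type. If $H$ has rows $b$ and $a(b)$, a designed combiner can read $b$, whereas a random one reads $a(b)+sb$ for a random $s$. These outputs form a slice of a union of lines with directions $b$. The proof uses the elementary fact that two slices determine a line, which is the starting point of Bourgain's slice method [15].

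The results also apply to a mobile station with several antennas and prescribed pilot precoders, if the precoded channel is the quantity to be tracked. Theorem 2 covers a combiner that changes with every pilot symbol. Theorem 4 covers one that is held for a frame of $K$ symbols.

## VI. Evaluation for Doppler-Limited Channels

We now evaluate the benefit of time variation for a standard fading model. Let $(h_t)$ be a zero-mean, circularly symmetric, stationary Gaussian process with matrix spectral density $S(\nu)$, $|\nu|\le1/2$. Put

$$\bar r=\int\operatorname{rank}S(\nu)\,d\nu,\qquad r_{\max}=\operatorname{ess\,sup}_\nu\operatorname{rank}S(\nu).$$

The number $\bar r$ is the information dimension rate of the process in complex dimensions [16], and it plays the role of Landau's sampling rate [17].

**Theorem 5.** *Let $\sigma_0=\sigma$.*

*(a) Suppose the spectral density is drawn from a finite list whose members all have $\bar r\le D<m\le N$. The decoder knows the list and its prior, but not which member was drawn. Then offline posterior sampling satisfies $\limsup_{T\to\infty}\ell(\hat h)\le C(N,m,D)$ for every $\sigma$.*

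*(b) If $M<\bar r$, adaptive $M$-chain receivers without side information satisfy*

$$\liminf_{T\to\infty}\ell(\tilde h)\ge\frac{\bar r-M-o(1)}{N+1}\log\sigma^{-2}\qquad(\sigma\to0).$$

*(c) A time-invariant combiner with fewer than $r_{\max}$ chains has loss at least $\log\sigma^{-2}-O(1)$, uniformly in $T$ and in the decoder.*

*Proof.* See Appendix F. ∎

Consider $L$ paths with linearly independent array responses, chosen from a finite dictionary. Let their gains be independent, with known Doppler spectra that are positive exactly on a common band of normalized width $\beta$. Then $\bar r=L\beta$ and $r_{\max}=L$.

For $L=8$ and $\beta=0.1$, one randomly varying chain achieves bounded loss over long horizons without knowing the angles. Every fixed combiner needs eight chains, even if the angles are known. The theorem does not address the boundary case $m=\bar r$.

## VII. Conclusions

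We compared random time-varying combiners with arbitrary adaptive hybrid receivers. For narrowband tracking at the noise floor, under the averaged logarithmic error, combiner design and feedback can save at most one RF chain. This holds causally and for individual bounded channel sequences, and it is sharp. Phase-only combiners have the same property when $M\ge4$. With $K$ subcarriers, $M\lceil\log_2K\rceil+M+2$ random chains suffice. Efficient decoding and the exact wideband chain count are not settled here.

## Appendix A: Proof of Theorem 2

The proof uses three estimates for a single snapshot:

$$-\log B(\Delta)\ge f(\Delta)-c_1,\tag{E1}$$

$$I(h;u_t\mid S)\le\mathbb E[f(\Delta)-\kappa\,d(\Delta)]+c_2,\tag{E2}$$

$$I(h;Y_t\mid S)\le a\,\mathbb E\,d(\Delta)+c_3.\tag{E3}$$

In (E2) and (E3), $S$ determines an estimate of $h_t$ with error $\Delta$. In (E2), $S$ also determines $V_t$, and $z_t$ is independent of $(h,S)$. In (E3), $(W_t,n_t)$ is independent of $(h,S)$.

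By (3) and Lemma 2 with $\eta=1/2$, these hold with $f=md$, $\kappa=k-\frac12$, $a=m+\frac12$, and

$$c_1=m\log4,\qquad c_2=M\log(2G)+\log(2M),\qquad c_3=m\log2+\log(2m).$$

We show that (E1)–(E3) imply

$$\kappa\,\ell(\hat h)\le a\,\ell(\tilde h)+c_1+c_2+c_3+\mathbb H(J)/T.\tag{7}$$

Since $2r\le2^r$ for positive integers $r$, we have $c_1+c_2+c_3\le M\log G+m\log64$. Doubling (7) then gives (5).

Write $f_t=\mathbb Ef(h_t-\hat h_t)$, $\ell_t=\mathbb E\,d(h_t-\hat h_t)$, and $\tilde\ell_t=\mathbb E\,d(h_t-\tilde h_t)$. The quantities cancelled below are finite because the channel has finite power.

*Offline case.* Lemma 1 and (E1) give

$$I(h;\hat h)+\sum_t(f_t-c_1)\le I(h;Y)\le I(h;J,u)+I(h;Y\mid J,u).$$

Use the chain rule, and apply (E2) with $S=(\hat h,J,u_{<t})$:

$$I(h;J,u)\le I(h;\hat h)+\mathbb H(J)+\sum_t(f_t-\kappa\ell_t+c_2).$$

Apply (E3) with $S=(J,u,Y_{<t})$:

$$I(h;Y\mid J,u)\le\sum_t(a\tilde\ell_t+c_3).$$

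The terms $I(h;\hat h)$ and $\sum_tf_t$ cancel, leaving (7).

*Causal case.* Put $\alpha_t=I(h_t;\hat h_t\mid Y_{<t})$ and $S_t=(J,u_{<t},Y_{<t})$. Lemma 1, applied conditionally on $Y_{<t}$, gives

$$I(h;Y_t\mid Y_{<t})\ge\alpha_t+f_t-c_1.$$

Given $(h_t,Y_{<t})$, the sample $\hat h_t$ is independent of $(h,J,u_{<t})$. By (2), $I(h;\hat h_t\mid S_t)\le\alpha_t$. Applying (E2) with $S=(S_t,\hat h_t)$ therefore yields

$$I(h;u_t\mid S_t)\le\alpha_t+f_t-\kappa\ell_t+c_2.$$

By causality, $(S_t,u_t)$ determines $\tilde h_t$. Hence (E3) gives $I(h;Y_t\mid S_t,u_t)\le a\tilde\ell_t+c_3$. Finally, $I(h;Y)\le I(h;J,u,Y)$ implies

$$\sum_tI(h;Y_t\mid Y_{<t})\le\mathbb H(J)+\sum_t\big[I(h;u_t\mid S_t)+I(h;Y_t\mid S_t,u_t)\big].\tag{8}$$

Substituting the three bounds into (8) gives (7). ∎

## Appendix B: Proof of Theorem 3

Let $\mathcal B=\{x:\|x\|^2\le P\}$. Describe a decoder by $T$ Markov kernels into $\mathcal B$, where the $t$-th takes $Y$ as input, or $Y_{\le t}$ in the causal case. For every $h$, the distribution of the observations has a density with respect to their distribution $\mu$ under $h=0$.

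We use the standard compactness of decision rules [18]. Markov kernels $Q$ into a compact metric space, identified $\mu$-almost everywhere, form a compact convex set in the weakest topology making all maps

$$Q\mapsto\int\phi(y)\int\psi(x)\,Q(dx|y)\,\mu(dy),\qquad\phi\in L^1(\mu),\ \psi\text{ continuous},$$

continuous. In particular, $\ell_h(\mathcal D)$ is continuous and affine in $\mathcal D$.

Let $e_{h,j}(\mathcal D)$ be the left side minus the right side of the claimed inequality. Discard pairs $(h,j)$ whose right side is infinite. Fix finitely many remaining pairs and any prior on them, giving a random pair $(h,J)$.

Apply Theorem 2 to the receiver that is told $J$ and runs $\mathcal A_J$. Its posterior samples lie in $\mathcal B$, and $\mathbb H(J)\le\mathbb E\log(1/\pi_J)$. So some decoder has $\mathbb E\,e_{h,J}\le0$.

The vectors $(e_{h,j}(\mathcal D))$ for these finitely many pairs form a compact convex set. If it missed the nonpositive orthant, a separating hyperplane would give a prior under which every decoder has $\mathbb E\,e_{h,J}>0$, a contradiction.

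The closed sets $\{\mathcal D:e_{h,j}(\mathcal D)\le0\}$ therefore have the finite intersection property. By compactness, they have a common element. ∎

## Appendix C: Proof of Proposition 1

*(a)* Take $T=1$ and $h(x)=(x_1,\dots,x_M,x_1^2,0,\dots,0)$, with $x$ uniform on the unit polydisc in $\mathbb C^M$. Reading the first $M$ antennas and projecting onto the polydisc gives mean squared error $O(\sigma^2)$, and hence bounded loss.

Give the random receiver the noiseless value $Wh$. The first $M+1$ columns of $W$ have a uniformly distributed kernel line. Almost surely it is spanned by a vector $(v,s)\in\mathbb C^M\times\mathbb C$ with $v_1=1$. Define $\varphi(x)=x+(s-2x_1)v$. This is an affine involution, so it preserves volume. Moreover,

$$h(\varphi(x))-h(x)=(s-2x_1)(v,s,0,\dots,0)\in\ker W.$$

Let $\mathcal E$ be the event that $x$ and $\varphi(x)$ both lie in the polydisc and $|s-2x_1|\ge1/2$. It has positive probability, as is seen near $v=e_1$, $s=0$, $x=e_1/2$.

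On $\mathcal E$, the map $\varphi$ preserves both the distribution and the observation, and it moves $h$ by at least $1/2$. Every decoder therefore errs by at least $1/4$ with probability at least $\Pr(\mathcal E)/2$, whatever the value of $\sigma$.

*(b)* Let $b$ be uniform on the unit ball of $\mathbb C^N$. Quantize it to accuracy $\sigma$ with $O(\log(1/\sigma))$ bits. By the random coding bound, these bits can be encoded as $x_1,\dots,x_n\in\{\pm1\}$, with $n=\lceil C_1\log(1/\sigma)\rceil$, so that the error probability in $\mathcal{CN}(0,1)$ noise is at most $\sigma^2$.

Let $T=n+1$ and $h_T=b$. For $t\le n$, put $h_t=\sigma(x_t,Ag_t)$, with independent $g_t\sim\mathcal{CN}(0,I_{N-1})$ and a constant $A$. One chain can read the first antenna, output zero for $t\le n$, and output the decoded $b$ at time $T$. Its mean squared error is $O(\sigma^2)$.

Let $w$ be the first column of $W_t$. For $t\le n$, the vector $y_t/\sigma$ equals $wx_t$ plus Gaussian noise of covariance $I+A^2(I-ww^*)$. Hence

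$$I(b;Y_t)\le\mathbb E\frac{\|w\|^2}{1+A^2(1-\|w\|^2)}.$$

Since $m<N$, we have $\|w\|<1$ almost surely. Choose $A$ so that this bound is at most $1/C_1$. Also, $I(b;Y_T)\le m\log(1+\sigma^{-2})$. By (2),

$$I(b;Y)\le(2N-1)\log(1/\sigma)+O(1).$$

The Shannon lower bound gives $\mathbb E\|b-\hat b\|^2\ge c\,e^{-I(b;Y)/N}=\Omega(\sigma^{2-1/N})$. Dividing by $T$ completes the proof. ∎

## Appendix D: Proof of Proposition 2

Constants here depend only on $N$. By adding unused chains, assume $M\ge4$, so that $m=M+1\ge5$. Since $W_tW_t^*\preceq N^2I$, the decoder can add noise to make the output noise covariance $N^2\sigma^2I$. Lemma 2 with $\tau=N\sigma$ and $\gamma=1$ gives (E3).

For an error $\Delta$, put $\delta=\Delta/(\sqrt N\sigma)$. Let $a_0\ge a_1\ge a_2\ge a_3$ be the four largest moduli of its entries, and let $L_i=\log(1+a_i^2)$. Then $d(\Delta)\le L_0+\log N$. We verify (E1) and (E2) with $\kappa=1/8$ and

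$$f(\Delta)=\frac m4\sum_{i=0}^3L_i-\frac{L_0}{16}.$$

*Estimate (E1).* Let $w$ be one row of $W_t$, and let $\zeta$ be a unit exponential variable. The Gaussian Fourier identity and the Bessel bound $|J_0(x)|\le\min\{1,C(1+x^2)^{-1/4}\}$ give

$$B(\Delta)^{1/m}=\mathbb Ee^{-|w\delta|^2/4N}=\mathbb E\prod_{n=1}^NJ_0\big(|\delta_n|\sqrt{\zeta/N}\big)\le C\,\mathbb E\prod_{i=0}^3(1+\zeta a_i^2)^{-1/4}.$$

For each $i$,

$$\frac{1+\zeta a_i^2}{1+a_i^2}\ge\max\{\min(\zeta,1),\,e^{-L_0}\}.$$

The reciprocal of the right side has mean at most $2+L_0$. Thus $B(\Delta)^{1/m}\le C(2+L_0)e^{-\sum_iL_i/4}$. Since $m\log(2+L_0)\le L_0/16+C$, (E1) follows.

*Estimate (E2).* Comparison with a geometric distribution shows that every nonnegative integer variable $j$ satisfies

$$\mathbb H(j)\le\eta\,\mathbb Ej+\log(2/\eta),\qquad0<\eta\le1.\tag{9}$$

Take $\eta=1/80$. In addition to $S$, reveal:

- the four integers $j_i=\lceil L_i\rceil$;
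- the positions of the three largest entries of $\delta$;
- those three entries, rounded to a square grid of spacing $e^{j_3/2}$.

Given the integers, rounded entry $i$ has at most $Ce^{j_i-j_3}$ possible values. The revealed data therefore have entropy at most

$$\mathbb E\Big[\sum_{i=0}^2(L_i-L_3)+4\eta L_0\Big]+C.$$

They determine a corrected estimate whose error has $d\le L_3+C$. By Lemma 2,

$$I(h;u_t\mid S)\le\mathbb E\big[L_0+L_1+L_2+(M-3)L_3+L_0/16\big]+C.$$

Because $m=M+1\ge5$,

$$\frac m4\sum_{i=0}^3L_i-\big(L_0+L_1+L_2+(M-3)L_3\big)=\Big(\frac m4-1\Big)\sum_{i=0}^2(L_i-L_3)+L_3\ge\frac{L_0}4.$$

So $I(h;u_t\mid S)\le\mathbb E[f-L_0/8]+C$, which gives (E2). Appendices A and B now apply. ∎

## Appendix E: Proof of Theorem 4

Constants here depend only on $N$ and $K$. Put $p=\lceil\log_2K\rceil$ and $m_0=(p+1)M+1=m-1$. We first compare single snapshots.

**Lemma 3.** *Let $H\in\mathbb C^{N\times K}$ have finite power. Let $V$ be a fixed matrix with $M$ orthonormal rows, and let $W$ be an independent isotropic combiner with $m_0$ rows. With independent standard Gaussian noise,*

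$$I(H;VH+\sigma Z)\le I(H;WH+\sigma Z'\mid W)+C.$$

*Proof.* Rescale so that $\sigma=1$. Let $[\cdot]$ round real and imaginary parts to integers. Realize $W$ through $\Phi=(\Phi\Phi^*)^{1/2}W$, where $\Phi$ is an $m_0\times N$ standard complex Gaussian matrix.

*Step 1: Reduction to a finite set.* Given $[VH]$, the matrix $VH$ lies in a unit cube, so

$$I(H;VH+Z)\le\mathbb H([VH])+C.$$

The integer matrix $[\Phi H]-[(\Phi\Phi^*)^{1/2}(WH+Z')]$ has bounded second moment, and hence bounded entropy. Therefore

$$\mathbb H([\Phi H]\mid\Phi)\le I(H;WH+Z'\mid W)+C.$$

It remains to prove $\mathbb H([VH])\le\mathbb H([\Phi H]\mid\Phi)+C$.

For each possible value $q$ of $[VH]$, draw a representative $H_q$ from the corresponding conditional distribution. Call the collection $\xi$. Draw $Q$ independently with the distribution of $[VH]$, and realize $H$ as $H_Q$. Then

$$\mathbb H([\Phi H]\mid\Phi)\ge\mathbb H([\Phi H]\mid\Phi,\xi)=\mathbb H(Q)-\mathbb H(Q\mid[\Phi H],\Phi,\xi).$$

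We bound the last entropy for each fixed $\xi$. Since $\mathbb H(Q)<\infty$, we may condition on $Q$ lying in a large finite set. The indicator of that event costs at most $\log2$, and the contribution of its complement tends to zero as the set grows.

Call a set *separated* if $H\mapsto[VH]$ is injective on it. For every finite separated set $\mathcal X$, we will construct an estimate $\hat H$ from $(\Phi,[\Phi H])$ with

$$\mathbb E\log(1+\|\hat H-H\|)\le C\qquad\text{for every }H\in\mathcal X.\tag{10}$$

This suffices. Comparing the distribution of $[VH]-[V\hat H]$ with weights proportional to $(1+\|q\|)^{-2MK-1}$ shows that it has bounded entropy.

*Step 2: A block of $M$ rows reduces a list to about its square root.* Let $\mathcal Y$ be finite and separated, let $0<\varepsilon<1$, and let $\Phi_1$ be an $M\times N$ Gaussian block. We construct from $(\Phi_1,[\Phi_1H])$ a sublist of size at most

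$$C\varepsilon^{-MK-1}|\mathcal Y|^{1/2}\tag{11}$$

that contains $H$ with probability at least $1-\varepsilon$, for every $H\in\mathcal Y$.

Partition $\mathcal Y$ by the value of $[\Phi_1H]$. Call a class *heavy* if it has more than $\lambda|\mathcal Y|^{1/2}$ elements. There are at most $|\mathcal Y|^{1/2}/\lambda$ heavy classes. Let $\mathcal Y'$ consist of the elements that lie in a heavy class with probability greater than $\varepsilon$.

Write $\Phi_1=AV+\Phi_1(I-V^*V)$. The matrix $A=\Phi_1V^*$ is standard Gaussian and independent of the second term. Replace $A$ by an independent copy $A'$ to obtain $\Phi_1'$. By conditional independence and Jensen's inequality, each element of $\mathcal Y'$ is heavy for both blocks with probability at least $\varepsilon^2$.

The squared smallest singular value of an $M\times M$ standard complex Gaussian matrix is exponential with mean $1/M$ [19]. Hence the smallest singular value of $A-A'$ is at least $\varepsilon/\sqrt M$, except with probability at most $\varepsilon^2/2$.

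On this event, two matrices that share a class for both blocks satisfy $\|V(H-H')\|\le C/\varepsilon$, because $\Phi_1-\Phi_1'=(A-A')V$. By separation, a class of $\Phi_1$ and a class of $\Phi_1'$ share at most $C\varepsilon^{-2MK}$ elements. Counting the elements that are heavy for both blocks and taking expectations gives

$$\frac{\varepsilon^2}{2}|\mathcal Y'|\le C\varepsilon^{-2MK}\frac{|\mathcal Y|}{\lambda^2}.$$

For $\lambda=C'\varepsilon^{-MK-1}$ with $C'$ large, we obtain $|\mathcal Y'|\le|\mathcal Y|/4$.

Repeat the definition on $\mathcal Y'$, and continue until the set is empty. These nested sets are deterministic. At each level, the decoder lists the class matching its observation if that class is not heavy. The total size is at most $2\lambda|\mathcal Y|^{1/2}$. Each $H$ is listed with probability at least $1-\varepsilon$ at the last level containing it. This proves the claim.

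*Step 3: Shrinking one ball.* Fix a ball of radius $r\ge1$. By separation, it contains at most $Cr^{2MK}$ elements of $\mathcal X$. Apply Step 2 successively with the first $p$ blocks of $\Phi$, each time to the preceding list. Since $2^p\ge K$, the final list has at most $C\varepsilon^{-b}r^{2M}$ elements, where $b=2MK+2$. If $H$ is in the ball, it is on the list with probability at least $1-p\varepsilon$.

Let $\Phi_0$ be the remaining $M+1$ rows. Output a listed $H'$ with $[\Phi_0H']=[\Phi_0H]$, or the center of the ball if there is none.

If $\|H'-H\|\ge r/4$, some column of the difference has norm at least $r/(4\sqrt K)$. Such an $H'$ matches with probability at most $Cr^{-2(M+1)}$. Take $\varepsilon=r^{-1/b}/2$. For $H$ in the ball, the output is then within $r/4$ of $H$, except with probability

$$p\varepsilon+C\varepsilon^{-b}r^{-2}\le Cr^{-1/b}.$$

The output always lies in the ball.

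*Step 4: Combining the scales.* For dyadic $r$, let $\mathcal L_r$ be a cubic lattice with covering radius $r/2$. Start with a ball centered at zero, of dyadic radius at least one, that contains $\mathcal X$. At scale $r$, run Step 3 on the current ball. Round its output to $\mathcal L_{r/2}$, and use that point as the center of a ball of radius $r/2$. After scale $r=1$, output the current center.

Call scale $r$ *bad* if Step 3 fails for some center in $\mathcal L_r$ within distance $r$ of $H$. There are at most $C$ such centers, so this has probability at most $Cr^{-1/b}$. The union over centers allows the same $\Phi$ to be used at all scales.

If no scale is bad, the final error is at most $1/2$. If $r$ is the largest bad scale, the center at that scale is within $r$ of $H$, and later centers move by at most $5r/2$ in total. Hence

$$\mathbb E\log(1+\|\hat H-H\|)\le C+C\sum_{i\ge0}2^{-i/b}\log(1+2^{i+2})\le C.$$

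This is (10), and the lemma follows. ∎

*The last row.* Split $Y_t=(Y_t^0,Y_t^1)$ into the first $m_0$ rows with their outputs and the last row with its output. Given the first rows $W_t^0$, the last is a uniform unit vector in their orthogonal complement. Let $\Pi$ project onto that complement.

Let $S$ be either $(Y_{<t},Y_t^0)$ or $(Y^0,Y^1_{\ne t})$. Let $\Delta$ be the error of a posterior sample of $H_t$ given $(S,Y_t^1)$. These two choices give the causal and offline errors of Algorithm 1. Apply Lemma 1 conditionally on $S$, and apply the calculation behind (3) to the largest column of $\Pi\Delta$:

$$I(H;Y_t^1\mid S)\ge\mathbb E\log\Big(1+\frac{\|\Pi\Delta\|^2}{4NK\sigma^2}\Big).$$

The sample and the true channel have the same joint distribution with the observations. Thus $W_t^0\Delta/\sigma$ is a difference of two standard Gaussian matrices, and $\mathbb E\|W_t^0\Delta\|^2\le4NK\sigma^2$. Since $\|\Delta\|^2=\|\Pi\Delta\|^2+\|W_t^0\Delta\|^2$,

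$$\mathbb E\,d(\Delta)\le I(H;Y_t^1\mid S)+\log20.\tag{12}$$

Lemma 2 applied to vectorized matrices also gives (E3), with $a=mK+1$.

*Causal case.* With $S_t=(J,U_{<t},Y_{<t})$, Lemma 3 applied conditionally and (2) give

$$I(H;U_t\mid S_t)\le I(H;Y_t^0\mid S_t)+C\le I(H;Y_t^0\mid Y_{<t})+C.$$

Insert this and (E3) into (8), and cancel the terms involving only $Y_t^0$:

$$\sum_tI(H;Y_t^1\mid Y_{<t},Y_t^0)\le\mathbb H(J)+T\big(a\,\ell(\tilde H)+C\big).$$

Now (12) gives (6).

*Offline case.* We replace observations one at a time, as in the comparison of channels by Körner and Marton [20]. Let $I_t=I(H;J,U_{\le t},Y^0_{>t})$. Lemma 3, applied conditionally on $(J,U_{<t},Y^0_{>t})$, gives $I_t\le I_{t-1}+C$. Hence

$$I(H;J,U)\le I(H;Y^0)+\mathbb H(J)+CT.$$

Combine this with $I(H;Y)\le I(H;J,U)+I(H;Y\mid J,U)$ and (E3):

$$I(H;Y^1\mid Y^0)\le\mathbb H(J)+T\big(a\,\ell(\tilde H)+C\big).$$

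By the chain rule and (2), the left side is at least $\sum_tI(H;Y_t^1\mid Y^0,Y^1_{\ne t})$. Again (12) gives (6). Appendix B then gives the statements for individual sequences. ∎

## Appendix F: Proof of Theorem 5

Let $x=h+\sigma z$ be a fully digital observation with independent noise. By data processing, $I(h;Y)\le I(h;x)$.

*(a)* Lemma 1 and (3) give

$$Tm(\ell(\hat h)-\log4)\le I(h;x)-I(h;\hat h)\le I(h;x\mid\hat h).\tag{13}$$

Let $\Theta$ index the spectral density, and let $\Sigma$ be the covariance of $h$ given $\Theta$. Put $Q=\Sigma(\Sigma+\sigma^2I)^{-1}$, and let $\tau_t$ be the trace of its $t$-th diagonal block. Put $j_t=\lceil d(h_t-\hat h_t)\rceil$, and let $F$ be block diagonal with blocks $N^{-1}e^{-j_t}I_N$.

Given $(\hat h,\Theta,j)$, use the bound (4) with the density

$$q(x)\propto\exp\Big(-x^*(\Sigma+\sigma^2I)^{-1}x-\sigma^{-2}(x-\hat h)^*F(x-\hat h)\Big).$$

Its normalizing integral is at most $(\pi\sigma^2)^{NT}/\det(I-Q+F)$. The two quadratic forms have expectations $NT$ and at most $T$, respectively. Hence

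$$I(h;x\mid\hat h,\Theta,j)\le T-\mathbb E\log\det(I-Q+F).$$

The matrix $I-Q+F$ dominates both $F$ and $I-Q$. By operator monotonicity of the logarithm,

$$\log\det(I-Q+F)\ge\operatorname{tr}(Q\log F)+\operatorname{tr}\big((I-Q)\log(I-Q)\big)\ge\operatorname{tr}(Q\log F)-\operatorname{tr}Q.$$

It follows that

$$I(h;x\mid\hat h)\le\mathbb H(\Theta)+T+\sum_t\Big(\mathbb H(j_t)+\mathbb E\big[\tau_t(1+\log N+j_t)\big]\Big).$$

Given $\Theta$, the number $\sigma^2\tau_t$ is the minimum mean squared error of $h_t$ from $x$. As the window extends in both directions, $\tau_t$ decreases to the Wiener smoothing value $\int\operatorname{tr}\big(S(S+\sigma^2I)^{-1}\big)d\nu\le D$.

Fix $\sigma$ and $\varepsilon>0$. Then $\tau_t\le D+\varepsilon$ for all but a bounded number of indices. For the others, $\tau_t\le N$ and $\mathbb Ej_t$ is bounded in $T$.

Use (9) with $\eta=\min\{1,(m-D)/2\}$ and substitute into (13). Letting $T\to\infty$ and then $\varepsilon\to0$ gives

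$$\limsup_{T\to\infty}\ell(\hat h)\le\frac{2}{m-D}\Big(m\log4+D(2+\log N)+2+\log\frac2\eta\Big).$$

*(b)* Lemma 2 with $V=I_N$ and $\eta=1$ gives

$$I(h;x)\le I(h;u)+T\big((N+1)\ell(\tilde h)+C\big).$$

The Gaussian maximum entropy bound gives $I(h;u)\le TM\log(1+\mathbb E\|h_1\|^2/(M\sigma^2))$. By Szegő's theorem, $I(h;x)/T\to\int\log\det(I+S/\sigma^2)\,d\nu$. By Fatou's lemma, this integral is at least $(\bar r-o(1))\log\sigma^{-2}$. The claim follows.

*(c)* Let the fixed combiner have $r<r_{\max}$ rows, and reveal its noiseless outputs at all times. The conditional mean of the channel has a spectral density of rank at most $r$ that is dominated by $S$. With the eigenvalues of $S$ in decreasing order, the mean squared error is therefore at least

$$\varepsilon_0=\int\sum_{i>r}\lambda_i(S(\nu))\,d\nu>0.$$

Conditionally on these outputs, $h_t$ is Gaussian with variance at least $\varepsilon_0/N$ in some direction. For $g\sim\mathcal{CN}(0,v)$ and any constant $c$, averaging over the phase gives $\mathbb E\log|g-c|^2\ge\mathbb E\log|g|^2\ge\log v-1$. Every estimate therefore has loss at least $\log(\varepsilon_0/(N^2\sigma^2))-1$. ∎
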